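# Sharp Complexity Bounds for Nonconvex Minimization in $L^p$ Subject to Pointwise Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The affine-scaling trust-region methods of Ulbrich, Ulbrich, and Heinkenschloss drive a scaled gradient to zero in every space $L^q$, $q<\infty$. We determine how far this result can be improved. Let the gradient be bounded in $L^\infty$ and Lipschitz continuous from $L^p$ to $L^{p'}$, where $2\le p\le\infty$ and $1/p+1/p'=1$. For $1\le q<\infty$, reducing the $L^q$-norm of the scaled gradient to $\varepsilon$ takes $\Theta(\varepsilon^{-2\max\{1,q/p'\}})$ evaluations. The lower bound holds for randomized algorithms that see all derivatives. Provided the radius shrinks by at most a fixed factor per iteration, the trust-region methods are optimal for $q\ge2$. For $q<2<p$ their Cauchy decrease condition admits polynomially slower runs, and clipping the Cauchy direction restores optimality. With $n$ Lipschitz continuous derivatives and $p\ge n+1$, the optimal exponent is $\frac{n+1}{n}\max\{1,q/p'\}$. For $q=\infty$ no algorithm can guarantee convergence. For Lipschitz gradients on a mesh of $N$ cells and a small fixed tolerance $\varepsilon$, the optimal cost in the maximum norm grows like $N^{2-2/p-O(\varepsilon)}$.

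**Key words.** Infinite-dimensional optimization, bound constraints, affine scaling, trust-region methods, oracle complexity, lower bounds, mesh independence.

**AMS subject classifications.** 49M37, 65K05, 90C26, 90C48, 90C60

## 1. Introduction.

We study the number of evaluations needed to find approximate first-order points of the problem

$$\text{minimize } f(u)\quad\text{subject to}\quad u\in\mathcal B:=\{u\in L^p(0,1): -1\le u\le1\},\tag{P}$$

where $2\le p\le\infty$. Let $g(u)$ be the gradient of $f$. Set $d(u)=1+u$ where $g(u)>0$, $d(u)=1-u$ where $g(u)<0$, and $d(u)=1-|u|$ elsewhere. For a fixed $r\ge1/2$, the first-order conditions say that the *scaled gradient*

$$\hat g(u):=d(u)^r g(u)$$

vanishes.

This scaling is due to Coleman and Li [6]. Ulbrich, Ulbrich, and Heinkenschloss [11] extended the associated trust-region methods to (P). Their setting comes from optimal control and involves two norms: $f$ is smooth in $L^p$, whereas $g$ is bounded in $L^\infty$. They prove $\|\hat g(u_k)\|_{p'}\to0$ and deduce by interpolation that

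$$\|\hat g(u_k)\|_q\to0\qquad\text{for all }1\le q<\infty;\tag{1}$$

see [11, Thm. 6.7]. They also argue that their theory may be regarded as mesh-independent.

The interpolation argument deteriorates as $q$ grows and fails at $q=\infty$. We show that this loss belongs to the problem itself. For bounded, Lipschitz continuous gradients and $p'\le q<\infty$, every algorithm needs on the order of

$$\varepsilon^{-2q/p'}\tag{2}$$

evaluations in the worst case to reach $\|\hat g\|_q\le\varepsilon$. For example, an $L^2$-residual costs $\varepsilon^{-4}$ evaluations if $f$ is smooth only in $L^\infty$. With a standard safeguard on the radius, the methods of [11] attain (2) for $q\ge2$. We also find their exact worst case for $q<2$, give a variant that is optimal for all finite $q$, and show that no algorithm guarantees (1) for $q=\infty$. For discretized problems and $q\ge p'$ we obtain nearly matching bounds, provided the number of cells is at least polylogarithmic in $1/\varepsilon$.

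The classical complexity theory measures the gradient in the norm dual to the one in which $f$ is smooth. With a Lipschitz continuous $n$th derivative, $O(\varepsilon^{-(n+1)/n})$ evaluations then suffice. See Birgin et al. [2], Cartis, Gould, and Toint [5] for simple constraints, and Gratton, Jerad, and Toint [8] for Banach spaces. Carmon, Duchi, Hinder, and Sidford [4] proved the matching Euclidean lower bound for randomized algorithms.

The study of fixed dimensions goes back to Vavasis [12] and Bubeck and Mikulincer [3]. Recently, Zhou, Liu, and Suzuki [14] obtained the lower bound $\varepsilon^{-2}$ in dimension seven. Ou, Paudice, and Wang [10] obtained it up to logarithms in dimension six and determined the randomized exponents on cubes of fixed dimension at least three. All these exponents are at most two. Mismatched norms have been studied for convex problems, see, e.g., [9], but we know of no earlier result giving (2) for $q>p'$.

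The difficulty in proving (2) is a lack of room. Interpolation is sharp when the residual has size about one on a set of measure $\varepsilon^q$. A chain of such obstacles on disjoint sets has at most $\varepsilon^{-q}$ links, which suffices only for $p=2$. For $p>2$ the sets must be reused many times, without creating stationary points or large gradients. We achieve this with a chain of $2^{L+1}-1$ links that depends locally on only $2L+1$ variables and whose mixed derivatives are controlled by the smallest scale involved.

Smooth chains that reveal one variable at a time, and their concealment by random directions, are taken from [4]; see also Woodworth and Srebro [13]. Recursively nested stages occur, in a different form, in [10], [14]. The reuse of storage is similar in spirit to Bennett's checkpointing [1].

We write $\|\cdot\|_q$ for the norm of $L^q(0,1)$ and $\langle v,w\rangle=\int_0^1vw$. Thus $\|v\|_q$ is nondecreasing in $q$. Positive constants $c,C$ may change from line to line. They may depend on $p,q,r,n$ and on the fixed parameters of Algorithm 2.1, but not on $\varepsilon$, the mesh, or the length of a chain. Constants in the lower bounds of §5 do not depend on the algorithm.

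Section 2 recalls the method of [11] and fixes the oracle model. The chain is built in §3 and embedded in $L^p$ in §4. Lower bounds follow in §5 and upper bounds in §6. One derivative estimate is deferred to the appendix.

## 2. Review of the algorithm and oracle setting.

For an integer $n\ge1$, let $\mathcal F_p^n$ be the class of objectives with the following properties.

**(F1)** The function $f$ is $n$ times Fréchet differentiable on a neighborhood of $\mathcal B$ in $L^p$, and $Df,\dots,D^nf$ are Lipschitz continuous on $\mathcal B$ with constant one.

**(F2)** For $u\in\mathcal B$, the derivative $Df(u)$ is represented by a function $g(u)$ with $\|g(u)\|_\infty\le1$.

We have $\mathcal F_2^n\subset\mathcal F_p^n$, and each such $f$ varies by at most two on $\mathcal B$. Condition (F2) is a normalized form of assumption (A3) in [11]. All our examples are $C^\infty$ on $L^2$ and satisfy (A1)–(A4) and (A6′) of that paper.

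An *algorithm* chooses query points $u^1,u^2,\ldots\in\mathcal B$. At each point it is told the value of $f$ and all derivatives that exist there. Each query is an arbitrary measurable function of a random seed and the preceding replies. Let $T^n_{p,q}(\varepsilon)$ be the least $T$ for which some algorithm achieves

$$\min_{k\le T}\|\hat g(u^k)\|_q\le\varepsilon$$

with probability at least $1/2$ for every $f\in\mathcal F_p^n$.

Let $P_N$ denote averaging on each of $N$ equal cells of $(0,1)$. We define $T_{p,q}(\varepsilon,N)$ in the same way for the discretized class $\{f\in\mathcal F_p^1:f=f\circ P_N\}$. For $p'\le q\le\infty$ we put

$$\vartheta=\frac1{p'}-\frac1q,\qquad M=\min\{N,\varepsilon^{-q}\},\tag{3}$$

with $M=N$ if $q=\infty$.

We now recall [11, Alg. 4.8], with subscripts indicating evaluation at the iterate $u_k$. Its model is

$$\psi_k(s)=\langle g_k,s\rangle+\tfrac12\langle s,B_ks\rangle+\tfrac12\langle s,(e_k/d_k)s\rangle .$$

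The symmetric operators $B_k:L^p\to L^{p'}$ are uniformly bounded, and the functions $e_k$ satisfy $0\le e_k\le C$. The usual choice is $e_k=|g_k|$. The trust region is scaled by weights $w_k>0$ with $\|d_k^rw_k\|_\infty\le C$ and $\|1/w_k\|_\infty\le C$.

Given a direction $z_k$, a Cauchy step $s_k^c$ minimizes $\psi_k(s)$ subject to

$$s=-t\,d_k^rz_k,\qquad t\ge0,\qquad u_k+s\in\mathcal B,\qquad\|w_ks\|_p\le\Delta_k .$$

With fixed $0<\beta<1\le\beta_0$, trial steps must satisfy

$$\|u_k+s_k\|_\infty<1,\qquad\|w_ks_k\|_p\le\beta_0\Delta_k,\qquad\psi_k(s_k)<\beta\,\psi_k(s_k^c).\tag{4}$$

**Algorithm 2.1.** Fix $0<\eta_1<\eta_2<1$ and $0<\gamma_0\le\gamma_1<1<\gamma_3$. Choose $u_0$ with $\|u_0\|_\infty<1$ and $\Delta_0>0$. For $k=0,1,\dots$, as long as $\hat g_k\ne0$:

1. Compute $s_k$ satisfying (4).
2. Set $\mathit{pred}_k=-\langle g_k,s_k\rangle-\frac12\langle s_k,B_ks_k\rangle$ and $\rho_k=(f(u_k)-f(u_k+s_k))/\mathit{pred}_k$.
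3. Set $u_{k+1}=u_k+s_k$ if $\rho_k>\eta_1$, and $u_{k+1}=u_k$ otherwise.
4. Choose $\Delta_{k+1}\in[\gamma_0\Delta_k,\gamma_3\Delta_k]$, with $\Delta_{k+1}\le\gamma_1\Delta_k$ if $\rho_k\le\eta_1$ and $\Delta_{k+1}\ge\Delta_k$ if $\rho_k\ge\eta_2$.

Step 4 covers the radius update of [11], except that we have added the safeguard $\Delta_{k+1}\ge\gamma_0\Delta_k$. The *original method* uses $z_k=\hat g_k$. We also consider a *clipped method*, which uses $z_k=\tilde g_k$, where

$$\tilde g=\operatorname{sign}(\hat g)\min\big\{|\hat g|,\ \Gamma^{2-p'}|\hat g|^{p'-1}\big\},\qquad\Gamma=\|\hat g\|_{p'}.\tag{5}$$

For $p=2$ the two methods agree. For $p=\infty$, formula (5) truncates $\hat g$ at its mean absolute value.

## 3. A recursive chain.

### 3.1. Construction.

Let $\mathcal T$ be the complete binary tree of height $L\ge1$ with root $o$. The height of a node $\nu$ is $\ell(\nu)$, leaves have height zero, and the children of $\nu$ are $\nu0$ and $\nu1$. We order the nodes so that the subtree of $\nu0$ precedes the subtree of $\nu1$, which precedes $\nu$. This order is denoted by $\prec$. Its last element is $o$.

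Given $E_0>0$ and $\delta_0,\dots,\delta_L\in(0,1]$, set

$$G_\ell=\delta_\ell E_{\ell-1},\qquad E_\ell=2E_{\ell-1}+2G_\ell=2(1+\delta_\ell)E_{\ell-1},\qquad1\le\ell\le L.\tag{6}$$

Let $\phi(t)=(t+2)/4$. Fix $C^\infty$ functions $\alpha,\kappa,\lambda:\mathbb R\to[0,1]$ such that

- $\alpha$ is nonincreasing, equals one for $t\le1/4$, and vanishes for $t\ge3/8$;
- $\kappa$ is nondecreasing, vanishes for $t\le5/8$, and equals one for $t\ge3/4$;
- $\lambda$ is nondecreasing, vanishes for $t\le1/8$, and has $\lambda'\ge1$ on $[1/4,3/4]$.

We define functions $H_\nu$ on $X=(-2,2)^{\mathcal T}$. For a leaf, $H_\nu=E_0\phi(x_\nu)$. For a node of height $\ell\ge1$,

$$\begin{aligned}S_\nu&=H_{\nu0}+\kappa(x_{\nu0})H_{\nu1}+G_\ell\,\kappa(x_{\nu1})\phi(x_\nu),\\ H_\nu&=\alpha(x_\nu)S_\nu+(1-\alpha(x_\nu))(E_\ell-G_\ell)+G_\ell\,\lambda(x_\nu).\end{aligned}\tag{7}$$

The chain is $H=H_o$. The variable $x_\nu$ records that the subtree below $\nu$ has been traversed. Raising it first switches that subtree off, through $\alpha$. Only afterwards does it switch the next part of the chain on, through $\kappa$.

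By induction, $H_\nu$ depends only on the variables in the subtree of $\nu$, and

$$0\le S_\nu\le E_\ell-G_\ell,\qquad0\le H_\nu\le E_\ell .\tag{8}$$

With $\partial_\nu=\partial/\partial x_\nu$, we have for $\ell\ge1$

$$\partial_\nu H_\nu=-\alpha'(x_\nu)(E_\ell-G_\ell-S_\nu)+\tfrac14G_\ell\,\alpha(x_\nu)\kappa(x_{\nu1})+G_\ell\lambda'(x_\nu).\tag{9}$$

All three terms are nonnegative. Another induction using (7) therefore shows that every $H_\nu$ is nondecreasing in every variable.

### 3.2. Properties.

The first lemma says that the variables are revealed one at a time.

**Lemma 3.1.** *Let $\mu\in\mathcal T$. On the open set $\{x\in X:x_\pi<1/8\text{ for all }\pi\succeq\mu\}$, the function $H$ does not depend on the variables $x_\pi$ with $\pi\succ\mu$.*

*Proof.* The assertion holds for $H_\mu$. We proceed upwards along the path to the root. If $\nu$ is a proper ancestor of $\mu$, then $\nu\succ\nu1\succeq\mu$, so (7) reduces to

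$$H_\nu=H_{\nu0}+\kappa(x_{\nu0})H_{\nu1}.$$

If $\mu$ lies in the subtree of $\nu0$, then $\kappa(x_{\nu0})=0$, and the assertion passes from $H_{\nu0}$ to $H_\nu$. Otherwise the whole subtree of $\nu0$ precedes $\mu$, and the assertion passes from $H_{\nu1}$ to $H_\nu$. □

Next we exclude premature stationary points.

**Lemma 3.2.** *If $x\in X$ and $x_o\le3/4$, then there is a node $\mu$, of height $\ell$ say, with*

$$x_\mu\le3/4,\qquad\partial_\mu H(x)\ge\delta_\ell E_\ell/16 .$$

*Proof.* We prove the corresponding statement for each $H_\nu$ with $x_\nu\le3/4$. For a leaf take $\mu=\nu$.

Let $\nu$ have height $\ell\ge1$. If $x_\nu\ge1/4$ or $x_{\nu1}>3/4$, then (9) and (6) give $\partial_\nu H_\nu\ge G_\ell/4\ge\delta_\ell E_\ell/16$.

There remains the case $x_\nu<1/4$, $x_{\nu1}\le3/4$, in which $\alpha(x_\nu)=1$. If $x_{\nu0}\le3/4$, take the node $\mu$ supplied by induction for $H_{\nu0}$. Monotonicity gives $\partial_\mu H_\nu\ge\partial_\mu H_{\nu0}$. If $x_{\nu0}>3/4$, take the node supplied for $H_{\nu1}$. Then $\kappa(x_{\nu0})=1$, and so $\partial_\mu H_\nu\ge\partial_\mu H_{\nu1}$. □

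The following property will allow different nodes to share a part of the domain.

**Lemma 3.3.** *Every $x\in X$ has a neighborhood on which $H$ depends only on $x_o$ and on the variables of at most one pair of siblings at each height $\ell<L$.*

*Proof.* Consider an inner node $\nu$. If $x_{\nu0}>3/8$, then $H_{\nu0}$ depends locally on $x_{\nu0}$ alone. If $x_{\nu0}\le3/8$, then $\kappa(x_{\nu0})H_{\nu1}$ vanishes locally. In either case $H_\nu$ is locally a function of $x_\nu,x_{\nu0},x_{\nu1}$ and just one of $H_{\nu0},H_{\nu1}$. Induction on the height completes the proof. □

**Lemma 3.4.** *For each $j\ge1$ there is a constant $C_j$, independent of $L$, $E_0$, and $(\delta_\ell)$, such that*

$$|\partial_{\mu_1}\cdots\partial_{\mu_j}H|\le C_j\min_{1\le a\le j}E_{\ell(\mu_a)}\quad\text{on }X .$$

*Proof.* The proof is given in §8. □

## 4. Realization of the chain in $L^p$.

Variables of height $\ell$ will be stored on sets of measure about $m_\ell$, by functions of amplitude about $t_\ell$. Let $n+1\le p\le\infty$. We require the following of the positive numbers $m_\ell,t_\ell$, $0\le\ell\le L$, for some $K\ge1$.

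**(S1)** $\sum_\ell m_\ell\le K$, and $t_\ell\le K$ for all $\ell$.

**(S2)** $E_\ell\le m_\ell t_\ell$ for all $\ell$.

**(S3)** With $b_\ell=1/(t_\ell m_\ell^{1/p})$, we have $\sum_\ell E_\ell(b_\ell h_\ell)^j\le K$ for $2\le j\le n+1$ and all nonnegative vectors $(h_\ell)$ of $p$-norm at most one.

**Proposition 4.1.** *There are $c_*\in(0,1]$ and $C_*\ge1$, depending only on $K,n,r$, with the following property. Suppose that (6) and (S1)–(S3) hold and that $Nm_\ell\ge C_*(L+1)$ for all $\ell$. Then for every algorithm there is $f\in\mathcal F_p^n$ such that, with probability at least $3/4$,*

$$\|\hat g(u^k)\|_q\ge c_*\min_{0\le\ell\le L}\frac{\delta_\ell E_\ell}{t_\ell\,m_\ell^{1-1/q}}\qquad\text{for all }k\le2^L,\ 1\le q\le\infty.\tag{10}$$

*The function $f$ is $C^\infty$, satisfies $f=f\circ P_N$, and depends only on the restriction of $u$ to $(0,1/2)$.*

*Proof.* In this proof constants depend only on $K,n,r$.

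*Step 1: Definition of $f$.* Take $C_*=2^{13}K$ and put

$$N_\ell=\Big\lfloor\frac{Nm_\ell}{4K}\Big\rfloor,\qquad\bar m_\ell=\frac{N_\ell}N,\qquad\bar t_\ell=\frac{t_\ell}{2K}.$$

Then $N_\ell\ge2^{10}(L+1)$, $m_\ell/(8K)\le\bar m_\ell\le m_\ell/(4K)$, and $\bar t_\ell\le1/2$.

For each $\ell$ choose two blocks $R_{\ell,0},R_{\ell,1}$ of $N_\ell$ cells. By (S1), all blocks can be chosen disjoint and inside $(0,1/2)$. A node $\nu$ of height $\ell$ is assigned the block $R(\nu)=R_{\ell,1}$ if it is a second child, and $R(\nu)=R_{\ell,0}$ otherwise. By Lemma 3.3, $H$ depends locally on at most one variable per block.

Fix an odd $C^\infty$ function $\sigma$ with $\sigma(y)=y$ on $[-1,1]$, $0\le\sigma'\le1$, $|\sigma|<2$, and compactly supported $\sigma'$. The even function $\Pi(y)=|y-\sigma(y)|$ is $C^\infty$, and

$$\Pi'(y)=\operatorname{sign}(y)(1-\sigma'(y)).$$

For a cell $i$ in a block of height $\ell$, let $y_i$ be the mean of $u$ on that cell divided by $\bar t_\ell$. Given signs $v_{\nu i}\in\{-1,1\}$, define

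$$x_\nu(u)=\frac1{N_{\ell(\nu)}}\sum_{i\in R(\nu)}v_{\nu i}\sigma(y_i),$$

$$f(u)=c_0\Big(-H(x(u))+\sum_{\ell=0}^L\frac{E_\ell}{N_\ell}\sum_{i\in R_{\ell,0}\cup R_{\ell,1}}\Pi(y_i)\Big).\tag{11}$$

*Step 2: For small $c_0$, every choice of signs gives $f\in\mathcal F_p^n$.* The gradient vanishes outside the blocks. On a cell $i$ of a block $R$ of height $\ell$,

$$g(u)=\frac{c_0}{\bar m_\ell\bar t_\ell}\Big(-\sum_{\nu:\,R(\nu)=R}\partial_\nu H\;v_{\nu i}\,\sigma'(y_i)+E_\ell\Pi'(y_i)\Big).\tag{12}$$

At most one term of the sum is nonzero. Lemma 3.4 and (S2) give $\|g(u)\|_\infty\le Cc_0$.

Let $\|h\|_p\le1$, and let $h_\ell$ be the $L^p$-norm of $h$ on $R_{\ell,0}\cup R_{\ell,1}$. The vector $(h_\ell)$ has $p$-norm at most one. For $1\le j\le n+1\le p$ and a node $\nu$ of height $\ell$, the inequalities of Jensen and Hölder yield

$$|D^jx_\nu(u)[h]^j|\le\frac{C}{\bar t_\ell^{\,j}\,\bar m_\ell}\int_{R(\nu)}|h|^j\le C(b_\ell h_\ell)^j .$$

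The same estimate holds for the block averages of $\Pi(y_i)$. We apply the chain rule to (11). At most two nodes of each height contribute, so Lemma 3.4 gives, for $2\le j\le n+1$,

$$|D^jf(u)[h]^j|\le Cc_0\sum_{\ell_1,\dots,\ell_j}\Big(\min_aE_{\ell_a}\Big)\prod_{a=1}^jb_{\ell_a}h_{\ell_a}.$$

Let $s=\max_a\ell_a-\min_a\ell_a$. Since $E_{\ell+1}\ge2E_\ell$, we have $\min_aE_{\ell_a}\le2^{-s/j}\prod_aE_{\ell_a}^{1/j}$. By the arithmetic-geometric mean inequality, each summand is at most

$$2^{-s/j}\,\frac1j\sum_{a=1}^jE_{\ell_a}(b_{\ell_a}h_{\ell_a})^j .$$

With one index fixed, the sum of $2^{-s/j}$ over the others is at most $\sum_{s\ge0}(2s+1)^{j-1}2^{-s/j}\le C$. Hence (S3) implies $|D^jf(u)[h]^j|\le Cc_0$. Polarization gives the same bound, with another constant, for the norm of $D^jf(u)$. We now fix $c_0$ so that (F1) and (F2) hold.

*Step 3: The residual is large whenever $u\in\mathcal B$ and $x_o(u)\le3/4$.* Take $\mu$ and $\ell$ from Lemma 3.2. For $i\in R(\mu)$ put $\xi_i=v_{\mu i}y_i$, and call the cell *good* if $\xi_i\le1$. If $\theta$ is the fraction of good cells, then

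$$3/4\ge x_\mu(u)\ge(1-\theta)-2\theta,$$

so $\theta\ge1/12$.

The node $\mu$ is the only one that contributes to (12) on $R(\mu)$. Moreover, $-\Pi'(\xi)=1-\sigma'(\xi)$ for $\xi\le1$. On a good cell we therefore have

$$-v_{\mu i}\,g(u)=\frac{c_0}{\bar m_\ell\bar t_\ell}\Big(\sigma'(\xi_i)\,\partial_\mu H+(1-\sigma'(\xi_i))E_\ell\Big)\ge\frac{c_0\delta_\ell E_\ell}{16\,\bar m_\ell\bar t_\ell}.\tag{13}$$

In particular $d(u)=1-v_{\mu i}u$ there. Its mean on the cell is $1-\bar t_\ell\xi_i\ge1/2$. Since $0\le d\le2$, we have $d\ge1/4$ on at least one seventh of the cell. Thus (13) and $d\ge1/4$ hold together on a set of measure at least $\bar m_\ell/84$. This proves the inequality in (10) at $u$.

*Step 4: The root is not reached.* Choose all signs independently and uniformly, and list the nodes as $\nu_1\prec\nu_2\prec\cdots$. Let $f^{[k]}$ be obtained from (11) by replacing $x_{\nu_j}(u)$ with zero for all $j>k$. Simulate the algorithm by answering its $k$th query $\tilde u^k$ with $f^{[k]}$.

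The point $\tilde u^k$ depends only on the seed and the signs of $\nu_1,\dots,\nu_{k-1}$. Since $|\sigma|<2$, Hoeffding's inequality gives, for $j\ge k$,

$$\mathbb P\big(x_{\nu_j}(\tilde u^k)\ge1/8\big)\le\exp(-N_{\ell(\nu_j)}/512)\le\exp(-2(L+1)).$$

There are fewer than $2^{2L+1}$ pairs with $k\le2^L$ and $j\ge k$, and $2^{2L+1}\exp(-2(L+1))<1/4$. With probability at least $3/4$, therefore, $x_{\nu_j}(\tilde u^k)<1/8$ for all these pairs.

On this event Lemma 3.1 shows that $f=f^{[k]}$ near $\tilde u^k$. By induction, the actual run on $f$ coincides with the simulated run. In particular $x_o(u^k)<1/8$ for $k\le2^L$, and Step 3 applies. By averaging, there is a fixed choice of signs for which the event has probability at least $3/4$ over the seed. □

## 5. Lower bounds.

### 5.1. Residuals in $L^q$, $q<\infty$.

**Theorem 5.1.** *Let $n\ge1$, $n+1\le p\le\infty$, $1\le q<\infty$, and $0<\varepsilon\le c$. For every algorithm there is $f\in\mathcal F_p^n$ such that, with probability at least $3/4$,*

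$$\|\hat g(u^k)\|_q>\varepsilon\qquad\text{for all }k\le c\,\varepsilon^{-\frac{n+1}n\max\{1,q/p'\}}.$$

*The function $f$ is $C^\infty$ and depends only on finitely many cell means in $(0,1/2)$.*

*Proof.* We choose weights that are bounded at both ends of the hierarchy and have summable reciprocals. This avoids logarithmic losses. Set

$$\omega_\ell=(1+\min\{\ell,L-\ell\})^2,\qquad\delta_\ell=1/\omega_\ell,\qquad E_L=1,\qquad a_\ell=\omega_\ell E_\ell^{1/(n+1)}.$$

Since $\sum_\ell\delta_\ell\le4$, recursion (6) gives $\exp(-4)\,2^{\ell-L}\le E_\ell\le2^{\ell-L}$. Consequently $\sum_\ell\omega_\ell a_\ell\le C$.

Both parameter choices below satisfy $t_\ell m_\ell^{1/p}\ge a_\ell$. This implies (S3), because

$$E_\ell b_\ell^j\le\omega_\ell^{-j}E_\ell^{1-j/(n+1)}\le\delta_\ell,\qquad2\le j\le n+1 .$$

For $q\ge p'$ choose

$$m_\ell=a_\ell^{np'},\qquad t_\ell=a_\ell^{\,n+1-np'}.$$

The last exponent is nonnegative because $p\ge n+1$. Hence (S1) holds with $K$ independent of $L$. Also $t_\ell m_\ell^{1/p}=a_\ell$ and $m_\ell t_\ell=\omega_\ell^{n+1}E_\ell$, which gives (S2). With $\zeta=np'/((n+1)q)$,

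$$\frac{\delta_\ell E_\ell}{t_\ell m_\ell^{1-1/q}}=\omega_\ell^{-(n+2)}a_\ell^{np'/q}\ge c\,(1+\ell)^{-2(n+2)}2^{(\ell-L)\zeta}\ge c\,2^{-L\zeta}.$$

For $q<p'$ choose $m_\ell=1/\omega_\ell$ and $t_\ell=\omega_\ell a_\ell$. Again (S1) holds, and $t_\ell m_\ell^{1/p}\ge t_\ell m_\ell=a_\ell\ge E_\ell$. Since $\|\hat g\|_q\ge\|\hat g\|_1$, we may use (10) for the $L^1$-norm. With $\zeta=n/(n+1)$,

$$\delta_\ell E_\ell/t_\ell=\omega_\ell^{-3}E_\ell^{\zeta}\ge c\,2^{-L\zeta}.$$

In both cases Proposition 4.1, applied with a sufficiently large $N$, gives $\|\hat g(u^k)\|_q\ge c\,2^{-L\zeta}$ for $k\le2^L$. Take the largest $L$ for which this bound exceeds $\varepsilon$. Then $2^L\ge c\,\varepsilon^{-1/\zeta}$. □

### 5.2. Dependence on the mesh.

**Theorem 5.2.** *Let $2\le p\le\infty$ and $p'\le q\le\infty$. Let $\vartheta,M$ be given by (3), and put $\Lambda=\log(M/\varepsilon)$. If $0<\varepsilon\le c$ and $N\ge C\Lambda^2$, then*

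$$T_{p,q}(\varepsilon,N)\ge c\,\Lambda^{-C}M^{2\vartheta-C\varepsilon}\,\varepsilon^{-2}.\tag{14}$$

The factor $M^{-C\varepsilon}$ is bounded below if $q<\infty$, and also if $\varepsilon\le1/\log N$.

*Proof.* Let $c_*,C_*$ be the constants of Proposition 4.1 for $n=1$ and $K=5$. Put

$$\varepsilon'=2\varepsilon/c_*,\qquad\delta=\max\{\varepsilon',1/\Lambda\},\qquad J=4\Lambda,\qquad\omega=J^{1/2-1/p},$$

$$m=\max\{C_*J/N,\ (\varepsilon'/\delta)^q\},\qquad Q=\frac{\delta^2}{J\omega^2m^{2\vartheta}(\varepsilon')^2}.$$

For $q=\infty$ the second entry in the definition of $m$ is omitted. For small $\varepsilon$ we have $\Lambda\ge1$, $\delta\le1$, and

$$\delta m^{1/q}\ge\varepsilon',\qquad1/M\le m\le C\Lambda^C/M,\qquad Jm\le1.\tag{15}$$

The last inequality uses $N\ge C\Lambda^2$ and, for finite $q$, the bound $\Lambda\le(q+1)\log(1/\varepsilon)$. It follows that

$$c\,\Lambda^{-C}M^{2\vartheta}\varepsilon^{-2}\le Q\le\exp(2\Lambda).$$

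If $Q<4$, then (14) is trivial. Otherwise let $L\ge1$ be maximal with $(2+2\delta)^L\le Q$. Then $L+1\le J$. Choose $\delta_\ell=\delta$ and

$$E_\ell=\frac{(2+2\delta)^{\ell-L}}J,\qquad a_\ell=\frac{\sqrt{E_\ell}}\omega,\qquad m_\ell=\max\{m,a_\ell^{p'}\},\qquad t_\ell=\omega\sqrt{E_\ell}\,m_\ell^{-1/p}.$$

We have $\sum_\ell m_\ell\le Jm+\sum_\ell\sqrt{E_\ell}\le5$. Since $\omega^{p'}=J^{1-p'/2}$, we also have $t_\ell\le(JE_\ell)^{1-p'/2}\le1$. This proves (S1). Condition (S2) follows from $m_\ell t_\ell\ge\omega\sqrt{E_\ell}\,a_\ell=E_\ell$. For (S3), Hölder's inequality gives

$$\sum_\ell E_\ell b_\ell^2h_\ell^2=\omega^{-2}\sum_\ell h_\ell^2\le\omega^{-2}J^{1-2/p}=1.$$

Finally, $Nm_\ell\ge C_*(L+1)$, so Proposition 4.1 applies.

The $\ell$th quotient in (10) equals $\delta a_\ell m_\ell^{-\vartheta}$. If $m_\ell=a_\ell^{p'}$, this is $\delta m_\ell^{1/q}\ge\varepsilon'$ by (15). If $m_\ell=m$, it is at least $\varepsilon'$ because $E_\ell\ge1/(JQ)$. Hence $T_{p,q}(\varepsilon,N)>2^L$. By maximality of $L$,

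$$2^L\ge\tfrac14Q(1+\delta)^{-L}\ge\tfrac14Q\exp(-4\delta\Lambda)\ge c\,Q\,(M/\varepsilon)^{-4\varepsilon'}\ge c\,QM^{-C\varepsilon}.$$

This proves (14). □

### 5.3. The maximum norm.

For $q=\infty$ a single objective defeats a given algorithm forever, regardless of the order of smoothness.

**Theorem 5.3.** *For every $n\ge1$ there is $c>0$ with the following property. For every algorithm there is $f\in\mathcal F_2^n$, of class $C^\infty$ on $L^2$ and attaining its minimum on $\mathcal B$, such that with probability at least $3/4$*

$$\|\hat g(u^k)\|_\infty\ge c\qquad\text{for all }k.$$

*Proof.* Let $\theta=1/(2\|\kappa'\|_\infty)\le1/16$. Choose disjoint intervals $A_j\subset(0,1)$ of length $m_j=\theta^{j!}$, $j\ge1$. Divide $A_j$ into $256j$ equal pieces, and let $v_j$ take independent random signs on them. Put $x_0\equiv1$ and

$$x_j(u)=\frac1{m_j}\int_{A_j}v_ju,\qquad f(u)=-c_0\sum_{j\ge1}m_j\,\kappa(x_{j-1}(u))\,x_j(u).$$

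On $\{\|u\|_2\le R\}$, the $i$th derivative of the $j$th summand, $j\ge2$, has norm at most

$$C_i(1+R)\,m_j^{1/2}m_{j-1}^{-i/2}=C_i(1+R)\,\theta^{(j-i)(j-1)!/2}.$$

These bounds are summable in $j$. Thus $f$ is $C^\infty$ on $L^2$ and may be differentiated termwise. The gradient vanishes outside the intervals, and on $A_j$

$$-v_j\,g(u)=c_0\Big(\kappa(x_{j-1})+\frac{m_{j+1}}{m_j}\kappa'(x_j)\,x_{j+1}\Big).\tag{16}$$

For $u\in\mathcal B$ the second term in parentheses has modulus at most $1/2$. Hence $f\in\mathcal F_2^n$ for a suitable $c_0=c_0(n)$. The minimum is attained by taking $u=v_j$ on every $A_j$.

Suppose that $u\in\mathcal B$ has $x_j(u)<3/4$ for some $j$, and take the first such $j$. Then (16) gives $-v_jg(u)\ge c_0/2$ on $A_j$. There $d(u)=1-v_ju$ has mean greater than $1/4$. Thus $\|\hat g(u)\|_\infty\ge4^{-r}c_0/2$.

Now simulate the algorithm by answering its $k$th query $\tilde u^k$ with the first $k$ summands of $f$. For $j\ge k$, the point $\tilde u^k$ is independent of $v_j$, so $\mathbb P(x_j(\tilde u^k)\ge1/8)\le\exp(-2j)$. Since $\sum_jj\exp(-2j)<1/4$, with probability at least $3/4$ we have $x_j(\tilde u^k)<1/8$ for all $j\ge k\ge1$.

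On this event each omitted summand vanishes near the query. All replies are therefore correct for $f$, and the preceding estimate applies to every query. Fubini's theorem supplies a fixed choice of signs. □

## 6. Matching upper bounds.

### 6.1. Norm estimates.

For $u\in\mathcal B$ with $\hat g\ne0$ and $z\in\{\hat g,\tilde g\}$, put

$$\chi(z)=\langle\hat g,z\rangle/\|z\|_p .$$

**Lemma 6.1.** *Let (F2) hold, and let $\Gamma=\|\hat g\|_{p'}$.*

*(a) We have $\|\tilde g\|_p\le\Gamma$ and $\langle\hat g,\tilde g\rangle\ge\frac34\Gamma^2$. For both directions, $\chi(z)\le\Gamma$ and $\chi(z)\le\frac43\|z\|_p$.*

*(b) Let $q\ge2$ if $z=\hat g$, and $q\ge p'$ if $z=\tilde g$. Suppose $\|\hat g\|_q>\varepsilon$. If $q<\infty$, then $\chi(z)\ge c\,\varepsilon^{q/p'}$. If $\hat g=P_N\hat g$, then $\chi(z)\ge c\,\varepsilon M^{-\vartheta}$, also for $q=\infty$.*

*Proof.* Put $y=|\hat g|/\Gamma$. Then $\int y^{p'}=1$ and $|\tilde g|=\Gamma\min\{y,y^{p'-1}\}$, so $\|\tilde g\|_p\le\Gamma$. Integrating

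$$\min\{y^2,y^{p'}\}\ge y^{p'}-\tfrac14$$

gives the bound for $\langle\hat g,\tilde g\rangle$. Hölder's inequality yields $\chi(z)\le\Gamma$ and $\|\tilde g\|_p\ge\frac34\Gamma$. Since also $\|\hat g\|_p\ge\Gamma$, part (a) follows.

For (b), let $Y=\|\hat g\|_\infty\le2^r$. Put $\theta=\int|\hat g/Y|^q$ if $q<\infty$, and $\theta=1/N$ if $q=\infty$. Then $\|\hat g\|_a\ge Y\theta^{1/a}$ for $1\le a\le q$, with equality for $a=q$.

For $q\ge p'$ this gives $\chi(\tilde g)\ge\frac34Y\theta^{1/p'}$. For $q\ge2$, the inequality $\|\hat g\|_p\le\|\hat g\|_2^{2/p}Y^{1-2/p}$ gives

$$\chi(\hat g)\ge\|\hat g\|_2^{2/p'}Y^{2/p-1}\ge Y\theta^{1/p'}.$$

In both cases $\chi(z)\ge\frac34\|\hat g\|_q\,\theta^\vartheta$. It remains to note that $\theta\ge(2^{-r}\varepsilon)^q$ for finite $q$, and that $\theta\ge1/N$ if $\hat g=P_N\hat g$. □

### 6.2. Iteration bounds.

The next proof combines the Cauchy estimate of [11, Lemma 6.1] with the standard count of successful iterations.

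**Theorem 6.2.** *Let $2\le p\le\infty$, $f\in\mathcal F_p^1$, $1\le q<\infty$, and $0<\varepsilon\le1$. Algorithm 2.1 reaches $\|\hat g_k\|_q\le\varepsilon$ within*

$$C\varepsilon^{-2\max\{q,2\}/p'}\quad\text{(original method)},\qquad C\varepsilon^{-2\max\{1,q/p'\}}\quad\text{(clipped method)}$$

*iterations. If $f=f\circ P_N$ and the iterates are constant on the cells, then $CM^{2\vartheta}\varepsilon^{-2}$ iterations suffice. This last bound holds for $2\le q\le\infty$ with the original method and for $p'\le q\le\infty$ with the clipped method.*

*Proof.* Write $\chi_k=\chi(z_k)$. Consider $s=-td_k^rz_k$ and put $\tau=t\|z_k\|_p$. Since $|d_k^rz_k|\le2^{2r-1}d_k$, the step is feasible for $t\le2^{1-2r}$. By Lemma 6.1(a) this holds if $\tau\le c\chi_k$. The step lies in the trust region if $\tau\le c\Delta_k$. Moreover, $\psi_k(s)\le-\tau\chi_k+C\tau^2$. Taking $\tau=c\min\{\Delta_k,\chi_k\}$ and using (4), we obtain

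$$\mathit{pred}_k\ge-\psi_k(s_k)\ge c\,\chi_k\min\{\Delta_k,\chi_k\}.\tag{17}$$

Suppose that $\chi_k\ge\zeta$ for all $k<T$, where $0<\zeta\le1$. By (F1),

$$\mathit{pred}_k\,|\rho_k-1|\le C\|s_k\|_p^2\le C\Delta_k^2 .$$

Together with (17), this gives $\rho_k\ge\eta_2$ whenever $\Delta_k\le c\zeta$. Step 4 then ensures $\Delta_k\ge c\zeta$ for all $k\le T$, with a smaller $c$.

Each accepted step thus decreases $f$ by at least $c\zeta^2$. The number $S$ of these steps is at most $C\zeta^{-2}$. From

$$c\zeta\le\Delta_T\le\Delta_0\gamma_3^S\gamma_1^{T-S}$$

we conclude $T\le C\zeta^{-2}$.

Lemma 6.1(b) now gives the assertions for $q\ge2$ and $q\ge p'$, respectively. Smaller $q$ are covered by monotonicity of the norms. □

Admissible runs always exist. One may take $u_0=0$, $B_k=0$, $e_k=|g_k|$, $w_k=1$, and $s_k=\theta s_k^c$ with $\sqrt\beta<\theta<1$. Such a run makes one query per iteration, and its iterates are constant on the cells if $f=f\circ P_N$. Hence the upper bound $CM^{2\vartheta}\varepsilon^{-2}$ complements (14). We record the case $q=\infty$.

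**Corollary 6.3.** *If $2\le p\le\infty$, $0<\varepsilon\le c$, and $N\ge C\log^2(N/\varepsilon)$, then*

$$\frac{c\,N^{2-2/p-C\varepsilon}}{\varepsilon^2\log^C(N/\varepsilon)}\le T_{p,\infty}(\varepsilon,N)\le\frac{C\,N^{2-2/p}}{\varepsilon^2}.$$

For $p>2$, a small fixed tolerance thus requires polynomially more evaluations than there are unknowns, although each evaluation returns all derivatives.

### 6.3. The original Cauchy condition for $q<2$.

For $q<2<p$, the bound $\varepsilon^{-4/p'}$ for the original method exceeds the bound for the clipped method. The difference is real for the class of steps allowed by (4).

**Theorem 6.4.** *Let $2\le p\le\infty$, and fix $\Delta_0$ and the constants $\beta,\beta_0,\eta_i,\gamma_i$. For $0<\varepsilon\le c$ there are $f\in\mathcal F_p^1$ and a run of the original method, with $u_0=0$, $B_k=D^2f(u_k)$, $e_k=|g_k|$, and $w_k=1$, such that*

$$\|\hat g_k\|_1>\varepsilon\qquad\text{for all }k\le c\,\varepsilon^{-4/p'}.$$

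*Proof.* For a smooth $f_1\in\mathcal F_p^1$ depending only on $u|_{(0,1/2)}$, let

$$f(u)=f_1(u)+4\varepsilon\int_{1/2}^1u .$$

Then $f\in\mathcal F_p^1$ if $\varepsilon\le1/4$. Fix $\theta\in(\sqrt\beta,1)$ and a deterministic radius update. Run the method with the steps

$$s_k=\theta\,\mathbf 1_{(0,1/2)}\,s_k^c,$$

for the moment without checking (4). On $(1/2,1)$ we always have $u_k=0$ and $\hat g_k=4\varepsilon$. Thus $\|\hat g_k\|_1\ge2\varepsilon$.

This procedure is a deterministic algorithm that queries $f_1$. By Theorem 5.1 with $n=1$ and $q=2$, we can choose $f_1$ so that

$$A_k:=\int_0^{1/2}\hat g_k^2\ge\frac{8\theta}{1-\theta}\,\varepsilon^2\qquad\text{for }k\le c\,\varepsilon^{-4/p'}.$$

It remains to verify (4) for these $k$. Its first two conditions follow from $\theta<1$. For the third, write $s_k^c=-td_k^r\hat g_k$. The Hessian $B_k$ acts only on the left half of the interval, and $e_k\ge0$. Hence the quadratic part of $\psi_k(s_k^c)$ is at least $\theta^{-2}$ times that of $\psi_k(s_k)$. The linear parts satisfy

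$$\langle g_k,s_k^c\rangle=-t(A_k+8\varepsilon^2)\ge-tA_k/\theta=\theta^{-2}\langle g_k,s_k\rangle .$$

Since $\psi_k(s_k^c)<0$, it follows that $\psi_k(s_k)\le\theta^2\psi_k(s_k^c)<\beta\psi_k(s_k^c)$. □

### 6.4. The optimal complexity.

**Theorem 6.5.** *Let $n\ge1$, $n+1\le p\le\infty$, and $1\le q<\infty$. As $\varepsilon\to0$,*

$$T_{p,q}^n(\varepsilon)=\Theta\Big(\varepsilon^{-\frac{n+1}n\max\{1,\,q/p'\}}\Big).$$

*Proof.* The lower bound is Theorem 5.1. For the upper bound we use regularized Taylor models, as in [2], [5], [8].

Given $u\in\mathcal B$, let $f_n$ be the Taylor polynomial of degree $n$ at $u$, and put $\Phi(v)=f_n(v)+2\|v-u\|_p^{n+1}$. Let $0<\zeta\le1$ and $\eta=2^{-r-1}\zeta$. Ekeland's principle [7] provides $u^+\in\mathcal B$ with

$$\Phi(u^+)\le\Phi(u),\qquad\Phi(v)\ge\Phi(u^+)-\eta\|v-u^+\|_p\quad\text{for all }v\in\mathcal B.$$

Choosing $u^+$ requires no further information about $f$. We take it as the next query.

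Let $\varrho=\|u^+-u\|_p$. By (F1), the Taylor errors at $u^+$ are at most $\varrho^{n+1}$ for the value and $\varrho^n$ for the derivative. Hence $f(u^+)\le f(u)-\varrho^{n+1}$, and every feasible direction $h$ at $u^+$ satisfies

$$-\langle g(u^+),h\rangle\le\big(\eta+(2n+3)\varrho^n\big)\|h\|_p .$$

Insert $h=-d^r\tilde g$, evaluated at $u^+$. Lemma 6.1(a) gives

$$\tfrac34\|\hat g(u^+)\|_{p'}\le2^r\big(\eta+(2n+3)\varrho^n\big).$$

If $\|\hat g(u^+)\|_{p'}\ge\zeta$, then $\varrho^n\ge c\zeta$, and $f$ decreases by at least $c\zeta^{(n+1)/n}$. Thus $C\zeta^{-(n+1)/n}$ queries suffice to reach $\|\hat g\|_{p'}<\zeta$. By Lemma 6.1 and monotonicity of the norms, the choice $\zeta=c\,\varepsilon^{\max\{1,q/p'\}}$ then ensures $\|\hat g\|_q\le\varepsilon$. □

**Remark 6.6.** The lower bounds are not an effect of the scaling. In Proposition 4.1 and Theorem 5.3 the gradient is large on a set where $d\ge1/4$. All results of §5 therefore hold also for the projected gradient, whose modulus is $\min\{|g|,d\}$. Conversely, $\min\{|g|,d\}^{1+r}\le|\hat g|$. Applying Theorem 6.2 with exponent $q/(1+r)$ and tolerance $\varepsilon^{1+r}$ shows that, for $2(1+r)\le q<\infty$, the original method attains the optimal order (2) for this residual too.

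## 7. Conclusions and future work.

For bounded, Lipschitz continuous gradients, the interpolation argument behind (1) is sharp for every algorithm. With a safeguarded radius update, the methods of [11] have the best possible worst-case order for all $2\le q<\infty$. Clipping the Cauchy direction extends this to $1\le q<2$. The restriction $q<\infty$ cannot be removed.

The results also delimit mesh independence on this class. For $p'<q<\infty$ and the meshes covered by Theorem 5.2, the cost grows like $N^{2/p'-2/q}$, up to logarithms, until $N$ reaches $\varepsilon^{-q}$. In the maximum norm the growth never stops.

We have not determined the optimal exponent for $n\ge2$ and $p<n+1$. The upper bound of Theorem 6.5 remains valid there, but our construction does not apply. It is also open whether the logarithms and the factor $N^{-C\varepsilon}$ in Corollary 6.3 can be removed.

## 8. Appendix: Proof of Lemma 3.4.

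We show by induction on $j$ that

$$|\partial_{\mu_1}\cdots\partial_{\mu_j}H_\nu|\le C_jE_{\ell(\mu_1)}\tag{18}$$

for every node $\nu$ and all $\mu_1,\dots,\mu_j$ in its subtree. Since partial derivatives commute, this proves the lemma.

By (8) and the induction hypothesis, all partial derivatives of any $H_\pi$ of orders $0,\dots,j-1$ are bounded by $CE_{\ell(\pi)}$. For $j=1$ only (8) is needed.

Fix $\mu=\mu_1$ and $\ell=\ell(\mu)$. Call a function *controlled* if its partial derivatives of orders $0,\dots,j-1$ are bounded by $CE_\ell$, with $C$ depending only on $j$. Constants in $[0,E_\ell]$ are controlled, and so are the functions $H_\pi$ with $\ell(\pi)\le\ell$. The property survives a bounded number of additions, and of multiplications by $\alpha,\kappa,\lambda,\phi$ or their first derivatives, each evaluated at one coordinate.

By (9), or trivially for a leaf, $\partial_\mu H_\mu$ is controlled. If $\pi$ is the parent of $\mu$, then (7) gives

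$$\partial_\mu H_\pi=\begin{cases}\alpha(x_\pi)\big(\partial_\mu H_\mu+\kappa'(x_\mu)H_{\pi1}\big),&\mu=\pi0,\\[2pt]\alpha(x_\pi)\big(\kappa(x_{\pi0})\,\partial_\mu H_\mu+G_{\ell+1}\kappa'(x_\mu)\phi(x_\pi)\big),&\mu=\pi1.\end{cases}$$

This function is controlled because $G_{\ell+1}\le E_\ell$.

Finally, let $\nu$ be a proper ancestor of $\pi$. The variable $x_\mu$ enters $H_\nu$ only through $H_\pi$, and (7) yields

$$\partial_\mu H_\nu=W\,\partial_\mu H_\pi .$$

Here $W$ is a product over the proper ancestors $\tau$ of $\pi$, up to and including $\nu$. Each contributes the factor $\alpha(x_\tau)$, and also the factor $\kappa(x_{\tau0})$ if the path to $\pi$ passes through $\tau1$.

These factors take values in $[0,1]$ and involve pairwise distinct variables. A partial derivative of order at most $j-1$ affects at most $j-1$ of them. It is therefore bounded by a constant depending only on $j$, whatever the length of the path. By the product rule, $\partial_\mu H_\nu$ is controlled, which proves (18). □
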